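# Chaos precedes the proliferation of equilibria in large non-gradient random flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flow $\dot x=-\mu x+f(x)$ in $N\gg1$ dimensions, where the components of $f$ are independent, smooth, homogeneous and isotropic Gaussian fields. Its equilibria multiply at $\mu=1$. We prove that chaos appears earlier. Let $\mu=1+\epsilon-\sigma N^{-1/2}$, with an explicit $\epsilon\sim\sqrt{\log N/8N}$ and any fixed $\sigma>0$. With probability tending to one, the flow has exactly one equilibrium and positive topological entropy. The mechanism is a competition between the rightmost oscillatory modes of the Jacobian. For an open set of initial conditions, and as long as the leading modes dominate, their intensities follow a random replicator equation whose limiting law does not depend on the covariance of $f$. In this equation the mean number of stable single-mode states is $e^{-3\sigma^2/2}$.

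## 1. Introduction

Large systems with random interactions are often studied by counting their equilibria and sorting them by instability index. For gradient flows this reveals a glass-like transition from one stationary point to exponentially many [1]. Grela and Khoruzhenko [2] resolved the transition region and described it as a toppling of the annealed stability hierarchy. They closed by asking whether such counts are a useful guide for asymmetric couplings, where chaotic motion can take the place of stable states.

For non-gradient flows, the nonlinear version of May's model [3], the counts are well developed. Mean numbers of equilibria were found in [4, 5], and typical numbers were recently computed by replicas in [6]. Much less is known rigorously about the motion. Mean-field theory predicts chaos beyond the threshold in random neural networks [7], and Wainrib and Touboul [8] proposed to explain it by the explosion in the number of equilibria. Simulations of finite networks show a narrow intermediate region with cycles and tori [7, 9, 10]. They also show cycles and chaos slightly before the limiting threshold, an effect related to extreme eigenvalues in [11].

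The aim of this work is to determine the dynamics in the transition region of a fully asymmetric flow. We find a universal amplitude equation and use it to prove that chaotic trajectories exist, with probability tending to one, while the equilibrium is still unique. To our knowledge, neither the limiting equation nor such a proof of chaos has been obtained before. Chaos here means positive topological entropy. We do not prove that the chaotic set is attracting.

## 2. Main results

Consider
$$\dot x=-\mu x+f(x),\qquad \mathbb E f_i(x)f_j(x')=\frac{\delta_{ij}}N\,\Psi\Big(\frac{|x-x'|^2}2\Big),\qquad x\in\mathbb R^N,\tag1$$
with $f$ centred and Gaussian. We assume that $\Psi(r)=\int_0^\infty e^{-kr}\nu(dk)$ for a fixed finite measure $\nu$ with all moments finite. We normalise $\Psi'(0)=-1$ and put $\kappa=\Psi''(0)>0$.

At a deterministic point, the Jacobian $J$ of $f$ is a real Ginibre matrix with entries of variance $1/N$. The May–Wigner threshold is therefore $\mu=1$, and the mean number of equilibria starts to grow within $O(N^{-1/2})$ of it [4]. Almost surely $|f(x)|=o(|x|)$ at infinity, so there is an absorbing ball and at least one equilibrium. Let $H_{\rm top}$ be the topological entropy of the flow on such a ball.

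Put $L=\log N$ and, for a fixed real $\sigma$, define
$$32\pi N\epsilon^{5/2}e^{2N\epsilon^2}=1,\qquad h=\frac1{4N\epsilon},\qquad\gamma=\frac\sigma{\sqrt N},\qquad\mu=1+\epsilon-\gamma.\tag2$$
Then $\epsilon\sim\sqrt{L/8N}$ and $h\sim(2NL)^{-1/2}$.

### 2.1. Chaos with a single equilibrium

**Theorem 1.** *Let $\mu$ be given by (2) with $\sigma\ne0$. With probability tending to one, (1) has exactly one equilibrium $x_*$, which is linearly stable if $\sigma<0$ and unstable if $\sigma>0$. For every $\sigma>0$,*
$$\lim_{c\downarrow0}\liminf_{N\to\infty}\mathbb P\Big(H_{\rm top}\ge\frac c{\sqrt{N\log N}}\Big)=1.$$

Since $\epsilon\gg N^{-1/2}$, this happens outside the window in which the equilibria begin to multiply.

### 2.2. Universal competition of modes

From now on $\sigma>0$. Write the eigenvalues of $J=Df(x_*)$ in the upper half-plane as
$$\lambda_j=1+\epsilon+h\xi^N_j+\mathrm i\omega_j,\qquad\xi_1^N>\xi_2^N>\cdots.$$
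Let $r_j,l_j$ be right and left eigenvectors with $|r_j|=1$ and $l_j^Tr_j=1$. For a fixed number $K$ of modes, define
$$a_j=l_j^T(x-x_*),\qquad A^2=2\sum_{j=1}^K|a_j|^2,\qquad p_j=\frac{2|a_j|^2}{A^2},\qquad A_*^2=\frac{2\gamma}\kappa.$$

The limiting system has the following independent ingredients:

- the points $\xi_1>\xi_2>\cdots$ of a Poisson process with intensity $e^{-\xi}d\xi$;
- couplings $g_{ij}=g_i'+g''_{ij}$, built from independent centred Gaussians with $\operatorname{Var}g_i'=2$, $\operatorname{Var}g''_{ii}=3$ and $\operatorname{Var}g''_{ij}=6$ for $i\ne j$.

In the slow time $s=2ht$ it is the replicator equation
$$\frac{dp_i}{ds}=W_i(p;\sigma):=p_i\Big(\phi_i-\sum_jp_j\phi_j\Big),\qquad\phi_i=\xi_i+\sigma\sum_jg_{ij}p_j.\tag3$$

**Theorem 2.** *For each $K$ there are random $K\times K$ matrices $g^N$ such that $(\xi^N_i,g^N_{ij})_{i,j\le K}$ converges in law to $(\xi_i,g_{ij})_{i,j\le K}$. Let $W^N$ be the corresponding vector field (3). There are events $\Omega_{N,K}$ with $\lim_K\liminf_N\mathbb P(\Omega_{N,K})=1$ on which there is an open set $\mathcal U\subset\mathbb R^N$ with the following properties.*

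*(a) Let $x(0)\in\mathcal U$, and let $t_*\le\infty$ be the first time that $\sum_jp_j\xi_j^N\le\xi_K^N/2$. For $0\le t\le t'<t_*$ with $t'-t\le1/h$,*
$$x-x_*=2\operatorname{Re}\sum_{j\le K}a_jr_j+o(A),\qquad\dot a_j=\mathrm i\omega_ja_j+o(\epsilon A),\qquad\frac{\dot A}A=\gamma\Big(1-\frac{A^2}{A_*^2}+o(1)\Big),\tag4$$
$$p(t')-p(t)=2h\int_t^{t'}W^N\big(p;\sigma A^2/A_*^2\big)\,dt''+o(1).\tag5$$
*The errors vanish as $N\to\infty$ at fixed $K$, uniformly in time and in the trajectory.*

*(b) $\mathcal U$ contains a continuous family of points realising all $(a_1,\dots,a_K)$ with $0<A<A_*$.*

*(c) For almost every direction $v$ and all small enough $\eta>0$, the trajectory from $x_*+\eta v$ enters $\mathcal U$ at a point with $p_1>1-1/N$.*

### 2.3. Toppling of the hierarchy of oscillations

For small $\sigma$ the modes are ranked by their linear growth rates, and the first one wins. The couplings then overturn this ranking. Call mode $i$ *uninvadable* if $\xi_j+\sigma g_{ji}<\xi_i+\sigma g_{ii}$ for all $j\ne i$. This is linear stability of the state $p_i=1$ in (3). Let $P(\sigma)$ be the probability that mode 1 is uninvadable.

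**Corollary 3.** *With probability at least $P(\sigma)-o(1)$, the trajectories in Theorem 2(c) satisfy $x-x_*=2\operatorname{Re}a_1r_1+o(A_*)$ and $2|a_1|^2=(1+o(1))A_*^2$ at all large times. Moreover $P(\sigma)\to1$ as $\sigma\downarrow0$, while the mean number of uninvadable modes is $e^{-3\sigma^2/2}$.*

*Proof.* If mode 1 is uninvadable at $\sigma$, it is so at every smaller value. Then (5) keeps $p_1=1-o(1)$, so $t_*=\infty$ for large $K$, and (4) gives the first claim. The second holds because $\sup_{j>1}(g_{j1}-g_{11})/(\xi_1-\xi_j)<\infty$ almost surely.

The points $\xi_i+\sigma g_{ii}$ have intensity $e^{5\sigma^2/2-x}dx$. By the Mecke formula, the competitors of a given point are Poisson with intensity $e^{4\sigma^2-x}dx$. The mean is therefore $\int e^{5\sigma^2/2-x}\exp(-e^{4\sigma^2-x})\,dx=e^{-3\sigma^2/2}$. ∎

## 3. Methods

In fixed dimension, interacting non-resonant Hopf modes classically reduce to equations of Lotka–Volterra type [12]. That reduction does not apply here. The leading modes are not separated from the rest of the spectrum, the resolvent has norm $N^{3/4+o(1)}$, and the amplitude is of order $N^{-1/4}$. Estimates in operator norm therefore fail by a power of $N$.

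We use instead the independence of the nonlinear terms from $J$. The relevant norm becomes
$$[B]^2=\frac{\|B\|_2^2+L\|B\|^2}N,\tag6$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm. Appendix A shows that the resolvent, with its outlying poles removed, has size $\epsilon^{-1/2}$ in this norm.

Each order of perturbation theory then gains a factor $A_*\epsilon^{-1/2}\asymp L^{-1/4}$. After $L$ orders this beats every power of $N$. Appendix B carries out the expansion uniformly over histories of the amplitudes, which is why Theorem 2 has no fixed time horizon. Expanding both the solution and the inverse of the linearised operator to very high order is a device we borrow from Deng and Hani [13].

Appendix C shows that (3) almost surely has a horseshoe on some face of the simplex, and transfers it to (1) by a degree argument.

Below, $C,c$ depend only on $\Psi$ and $\sigma$, while $C_K$ may also depend on $K$. We take $K$ large and then $N\to\infty$. In Appendices A and B we drop the superscript in $\xi_j^N$.

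## 4. Conclusions

In the fully asymmetric model, the stability hierarchy that topples first is one of oscillations. Both this toppling and the appearance of chaotic trajectories take place while the number of equilibria is one, so counting equilibria cannot detect them. It remains open whether typical trajectories are chaotic for large $\sigma$, and how the picture changes for partially symmetric couplings.

## Appendix A. The Jacobian at the equilibrium

In this appendix $\sigma$ may have either sign. Put $G(z)=(z-J)^{-1}$ and $e_n(x)=\sum_{j\le n}x^j/j!$.

### A.1. The field seen from the equilibrium

Let $J=Df(0)$ and $D=\det(1-J/\mu)$. By the Kac–Rice formula and stationarity, for functionals $\Theta\ge0$,
$$\mathbb E\sum_{x:\,f(x)=\mu x}\Theta\big(f(x+\cdot)-f(x)\big)=\mathbb E\,|D|\,\Theta\big(f-f(0)\big).$$
For a standard real Ginibre matrix $X$ and $x>0$, the formula of [14] gives
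$$\mathbb E|\det(x-X)|\le x^N+e^{-x^2/2}e_{N-1}(x^2)\,\mathbb E|\det X|,\qquad\mathbb E|\det X|\sim\sqrt2(N/e)^{N/2}.$$
Since $\mathbb ED=1$, it follows that
$$\mathbb E(|D|-D)\le Ce^{-N(\mu-1)^2}\le N^{-1/9}.\tag{A1}$$
Thus the equilibrium is unique with probability tending to one. The field seen from it is within $o(1)$ in total variation of $f-f(0)$ under $\mathbb P^*=|D|\,\mathbb P/\mathbb E|D|$.

We work under $\mathbb P^*$ unless stated otherwise. It changes only the law of the eigenvalues of $J$. Since $\mathbb ED^2\le(1-\mu^{-2})^{-1}\le N$, events of $\mathbb P$-probability $O(N^{-50})$ remain negligible.

### A.2. The resolvent outside the spectrum

**Lemma A1.** *There is $C_0$ such that, outside an event of $\mathbb P$-probability $N^{-50}$, we have $\|J\|\le3$ and, uniformly for $1+C_0\epsilon\le|z|\le10$,*
$$\|G(z)\|^2\le Cu_1^{-3},\qquad1+\frac{\|G(z)\|_2^2}N=\frac{1+o(1)}{u_1},\qquad u_1=1-|z|^{-2}.$$

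*Proof.* Put $\Lambda_1=Nu_1^2$. By a net argument it suffices to obtain failure probability $e^{-c\Lambda_1}$ for one $z$.

Let $J_s$ have independent Brownian entries of variance $s/N$, and let $G_s=(z/|z|-J_s)^{-1}$ for $s\le|z|^{-2}$. Set
$$u=1-s=e^{-\tau},\qquad\Lambda=Nu^2,\qquad q_m=\Lambda^{-1}\operatorname{Tr}(u^3G_sG_s^*)^m.$$
Initially $q_m=1$. We have $dG=G\,dJ\,G+N^{-1}GG^TG\,ds$. In Itô's formula, a contraction of $dJ$ with $dJ^T$ splits the trace, and every other term is a single trace, bounded by Hölder's inequality. Hence
$$dq_m=\Big[(2-3m)q_m+m\sum_{j=1}^mq_jq_{m+1-j}+O\Big(\frac{m^2q_{m+1}}\Lambda\Big)\Big]d\tau+d\mathcal M_m,\qquad d\langle\mathcal M_m\rangle\le\frac{4m^2q_{2m+1}}{\Lambda^2}d\tau.$$

Let $m_1=\lceil\sqrt{\log\Lambda_1}\rceil$, $m_2=\lceil\log\Lambda_1\rceil$, and let $Q$ be a large constant. Stop at the first failure of one of the bounds
$$|u/q_1-u|<u_1\Lambda_1^{-1/3},\qquad q_m<\bar q_m:=8Q^{m-2}/m^2\ \ (2\le m\le m_1),\qquad q_{m_2}<(4Q)^{m_2}.$$
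Before that time, log-convexity in $m$ gives $q_m\le(4Q)^m$ for $m\le m_2$. So for $m\le m_1$ the $O$-terms integrate to $\Lambda_1^{-1+o(1)}$. The martingales stay below $\Lambda_1^{-2/5}$, outside probability $e^{-\Lambda_1}$. We now check each barrier.

- The main drift of $u/q_1-u$ vanishes. Its remaining terms obey the estimates just given, multiplied by $u_1$. So the first barrier is not reached, and $\int|q_1-1|d\tau=o(1)$.
- For $m\ge2$ the main drift is $(2-m+2m(q_1-1))q_m+m\Sigma_m$, where $\Sigma_m=\sum_{j=2}^{m-1}q_jq_{m+1-j}$. Hence $q_2=1+o(1)$.
- For $3\le m\le m_1$ we have $\Sigma_m\le C\bar q_m/Q$. The main drift is negative when $q_m\ge\bar q_m/2$, so these barriers are not reached.
- Let $m=m_2$ and $q_m\ge(2Q)^m$. By log-convexity the terms of $\Sigma_m$ decrease up to $j=(m+1)/2$, and those with $j\le m_1$ are at most $2^{2-j}q_m/Q$. The main drift is again negative.

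In the last case $u^3\|G_s\|^2\le4Q\Lambda^{1/m_2}$. So the $O$-term and the quadratic variation of $\log q_{m_2}$ both total at most $Cm_2^2/\Lambda_1$. A climb of $m_2\log2$ therefore has probability at most $e^{-c\Lambda_1}$. At the final time $\Lambda^{1/m_2}\le e$, and the first and last barriers give the lemma. ∎

### A.3. The rightmost eigenvalues

Fix $\delta=10^{-5}$. Call an eigenvalue an *outlier* if its real part is at least $1+(1-\delta)\epsilon$. Let $\lambda_1,\dots,\lambda_M$ be the outliers in the upper half-plane. Negative labels denote complex conjugates. Without the weight $|D|$, the Poisson limit below is known [15].

**Lemma A2.** *The points $(\xi_j,\sqrt{4N\epsilon}\,\omega_j)$ converge, on every set $\{\xi\ge-R\}$, to a Poisson process with intensity $\sqrt{2/\pi}\,e^{-\xi-w^2/2}d\xi\,dw$, $w>0$. With probability tending to one there are no real outliers, $M\le N^\delta$, and*
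$$\Big|\sum_jn_j\omega_j\Big|\ge N^{-3/10}\quad\text{if }\ 0\ne n\in\mathbb Z^M,\quad\sum_{j\le K}|n_j|\le L^2,\quad\sum_{j>K}|n_j|\le2.\tag{A2}$$
*The same holds with $2\delta$ in place of $\delta$. With limiting probability tending to one as $K\to\infty$, also $\xi_j\le-\frac13\log j$ for $K\le j\le M$.*

*Proof.* By Lemma A1 we may restrict attention to $|z|\le1+C_0\epsilon$. We use two known formulas for a standard real Ginibre matrix $X_n$. Its eigenvalue density [16] is $c_n|\Delta|$ times a factor $e^{-x^2/2}$ for each real eigenvalue and $2e^{y^2-x^2}\operatorname{erfc}(\sqrt2y)$ for each pair $x\pm\mathrm iy$. Here $\Delta$ is the Vandermonde determinant and $c_n^{-1}=2^{n(n+1)/4}\prod_{j\le n}\Gamma(j/2)$. Also [17],
$$\mathbb E\prod_{a=1}^{2m}\det(Z_a-X_n)=\frac{\operatorname{Pf}[(Z_b-Z_a)e_{n+2m-2}(Z_aZ_b)]}{\Delta(Z)}\prod_{j=0}^{m-1}(n+2j)!.$$

Take $n=N-2k$ and $m=k+1$, and send one point to infinity. The Vandermonde factors cancel. Up to a constant phase, the $k$-point function of the non-real eigenvalues under the signed measure $D\,\mathbb P$ is $\operatorname{Pf}\mathsf P\cdot\prod_j\varpi(z_j)$. Here, with $\omega=\operatorname{Im}z$,
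$$\varpi(z)=\frac{N^{3/2}}{\sqrt{2\pi}}e^{2N\omega^2}\operatorname{erfc}(\sqrt{2N}\omega)\frac{e^{-N|z|^2}(N|z|^2)^N}{N!}.$$
The matrix $\mathsf P$ is indexed by $z_1,\bar z_1,\dots,z_k,\bar z_k,\mu,\infty$. Its entries are $\mathsf P(z,\infty)=1$ and, by Abel summation,
$$\mathsf P(z,z')=(z'-z)\frac{N!\,e_N(Nzz')}{(Nzz')^N}=\frac{z'-z}{zz'-1}(1+o(1)).$$

Hence $|\mathsf P(z,z')|\le C(1+\min(|\omega|,|\omega'|)/\epsilon)$. In the variables $(\xi,w)$, the $k$-point function is therefore bounded in modulus by
$$C_k\prod_j\big(1+\min(\epsilon/\omega_j,\sqrt L)\big)e^{-\xi_j-w_j^2/3}.\tag{A3}$$
For distinct $w_j>0$ only the entries $\mathsf P(z_j,\bar z_j)$ are unbounded. Their product dominates, and by (2) the $k$-point function converges to the product of the stated intensities.

Omitting the points $\mu,\infty$ gives the bound (A3) under $\mathbb P$. Outliers have $\xi\ge-(\delta/2+o(1))L$. High moments then show that $M\le N^\delta$ and $\#\{\xi_j\ge-R\}\le N^{o(1)}$, outside superpolynomially small probability. So (A1) lets us pass from $D\,\mathbb P$ to $\mathbb P^*$ in each of the following counts.

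- Factorial moments give the Poisson limit.
- By (A3), the mean number of tuples violating (A2), with all but two of their points in $\{\xi\ge-R\}$, is at most $N^{\delta-1/20+o(1)}$.
- The mean number of outliers with $\xi\ge-R$ is at most $Ce^R$ for $R\ge0$. Markov's inequality at level $e^{2R}$, summed over large integers $R$, gives the bound on $\xi_j$.

Finally, apply Cauchy–Schwarz to the two determinants in the density of a real outlier $x$. That density is at most $C|x-\mu|/\epsilon\le C$ times the density of $\chi_N/\sqrt N$. Its integral over the outlier region tends to zero. ∎

This proves the stability statements of Theorem 1.

### A.4. The resolvent at the edge

Put $\Pi=1-\sum_{0<|j|\le M}r_jl_j^T$ and $\mathcal G(z)=G(z)\Pi$.

**Lemma A3.** *With probability tending to one:*

*(i) $[\mathcal G(z)]\le C\epsilon^{-1/2}/|z|$ for $\operatorname{Re}z\ge\mu-\delta\epsilon/2$, and $|l_j|\le C\epsilon^{-1/2}$ for $j\le M$;*

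*(ii) for $i,j\le K$, both $|l_j|^2$ and $N^{-1}\|\mathcal G(\mu+\mathrm i\omega_i\pm\mathrm i\omega_j)\|_2^2$ equal $(1+o(1))/2\epsilon$;*

*(iii) each of the families $(r_j)$ and $(l_j/|l_j|)$, $0<|j|\le K$, is asymptotically orthonormal.*

*Proof. Step 1: a product formula.* We adapt the Schur recursion of [18]. In the real Schur form, with any prescribed ordering of the eigenvalues, the entries above the diagonal blocks $B$ are independent $\mathcal N(0,1/N)$ variables. A $2\times2$ block is unitarily triangular. Its off-diagonal entry exceeds $t/\sqrt N$ in modulus with conditional probability at most $e^{-t^2/2}$ [16], so we may assume all these entries are $O(\epsilon)$.

Let $d_B$ be the distance from $z$ to the spectrum of $B$, and let $G_B=(z-B)^{-1}$. Then $\|G_B\|\le C/d_B$ when $d_B\ge\delta\epsilon/10$. Put
$$\alpha_B=\|G_B\|_2^2/N,\qquad S(z)=\sum_B\alpha_B,\qquad V(z)=\sum_B\alpha_B^2.$$

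Let $e$ be an independent vector with $\mathcal N(0,1/N)$ entries. Back substitution gives $1+|Ge|^2=\prod_B(1+\chi_B)$. Given the preceding steps, $\chi_B$ is a non-negative Gaussian quadratic form with mean $\alpha_B$. So, given the blocks,
$$\log(1+|Ge|^2)=S+O(V+\sqrt V),\qquad\mathbb E(1+|Ge|^2)^q\le e^{qS+Cq^2V}\ \text{ if }q\max_B\alpha_B\le\tfrac14.\tag{A4}$$
On the other hand, given $J$,
$$|Ge|^2=\frac{\|G\|_2^2+O(\|G\|\|G\|_2)}N,\qquad\mathbb E|Ge|^{2q}\ge\Big(c\,\frac{\|G\|_2^2+q\|G\|^2}N\Big)^q.\tag{A5}$$
The $O$-terms are in mean square.

*Step 2: bounds on $S$ and $V$.* Outside $\mathbb P$-probability $2N^{-50}$, the blocks are such that the conclusion of Lemma A1 has conditional probability at least $1/2$. Fix such blocks. For $1+2C_0\epsilon\le|z|\le10$, (A4) and (A5) give
$$S(z)=-\log u_1+O(V+\sqrt V)+o(1).\tag{A6}$$
There $V\le CS/L$, so $S=-\log u_1+O(1)$.

Expand $G_B$ in a power series about $z$. The mean of $S$ over a circle of radius $\varrho$ exceeds $S(z)$ by at least $\varrho^2N^{-1}\sum_\lambda|z-\lambda|^{-4}$. With $\varrho=u_1/20$ this yields $\sum_\lambda|z-\lambda|^{-4}\le CNu_1^{-2}$ for $1+4C_0\epsilon\le|z|\le5$. Hence every disc of radius $r\ge\epsilon$ centred outside the unit disc contains at most $CNr^2$ eigenvalues. For $|z|\ge1$, sums over blocks with $d_B\ge\delta\epsilon/10$ therefore satisfy
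$$\sum d_B^{-3}\le CN/\epsilon,\qquad\sum\alpha_B^2\le C/L.\tag{A7}$$

*Step 3: proof of (i).* Let $1\le|z|\le4$, with $z$ at distance at least $\delta\epsilon/10$ from the spectrum. Compare $z$ with $(1+2C_0\epsilon)z$ using the resolvent identity and (A7). This gives $S(z)\le\log(1/\epsilon)+C$. Now use (A4) and (A5) with $q=\lfloor cL\rfloor$, Markov's inequality and a net. We obtain $[G(z)]\le C\epsilon^{-1/2}$ for all such $z$.

By Lemma A2 with $2\delta$, this applies on the circle of radius $\delta\epsilon/10$ around each outlier. Cauchy's formula gives $[r_jl_j^T]\le C\epsilon^{1/2}$, which is the bound on $|l_j|$. Subtract the poles, which are separated by (A2), and use the maximum principle inside the circles. For $|z|\ge4$ use $\mathcal G(z)=G(z)(4-J)\mathcal G(4)$.

*Step 4: proof of (ii).* Let $S'(z,z')=N^{-1}\sum\operatorname{Tr}G_B(z)G_B(z')^*$, summed over the non-outlying blocks. Let $z_0$ be $\lambda_j$ or $\mu+\mathrm i\omega_i\pm\mathrm i\omega_j$. Consider
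$$S'(z_0+\epsilon\zeta,z_0+\epsilon\zeta')+\log\big(\epsilon(2+\zeta+\bar\zeta')\big),\qquad\operatorname{Re}\zeta,\ \operatorname{Re}\zeta'>-\delta/2.$$
This function is holomorphic in $(\zeta,\bar\zeta')$ and locally bounded by (A7). By (A6) it tends to zero for $\zeta=\zeta'$ with $\operatorname{Re}\zeta>2C_0$, because the outliers contribute $o(1)$. By Montel's theorem and the identity theorem it tends to zero at the origin.

So $S'(z_0,z_0)=-\log2\epsilon+o(1)$. At $z_0=\mu+\mathrm i\omega_i\pm\mathrm i\omega_j$ the outliers are negligible by (A2), and (A4), (A5) give the claim. For $l_j$, place the block of $\lambda_j$ first. Then $|l_j|^2$ is $1+o(1)$ times a product as in Step 1, taken over the other blocks at $z=\lambda_j$, and (A4) applies.

*Step 5: proof of (iii).* Place the $K$ leading blocks first. The corner they span is within $O(C_K\epsilon)$ of a normal matrix whose eigenvalues are $N^{-3/10}$ apart. This proves the claim for the $r_j$. The claim for the $l_j$ follows because $J^T$ has the same law as $J$. ∎

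We record two consequences of (i), obtained by contour integration along $\operatorname{Re}z=\mu-\delta\epsilon/2$. For $t\ge0$ and $\operatorname{Re}z_a\ge\mu-\delta\epsilon/4$,
$$\|e^{(J-\mu)t}\Pi\|\le Ne^{-\delta\epsilon t/2},\qquad[\mathcal G(z_1)J\mathcal G(z_2)\cdots J\mathcal G(z_m)]\le\frac{C^m\epsilon^{1/2-m}}{\max_a|z_a|}.\tag{A8}$$

## Appendix B. Derivation of the replicator equation

### B.1. Tree expansion

Condition on a matrix $J$ satisfying the conclusions of Appendix A. For $y=x-x_*$, Gaussian regression gives
$$\dot y=(J-\mu)y+F(y),\qquad F(y)=\theta Jy+\tilde F(y),\qquad\theta=-\Psi'(|y|^2/2)-1=-\tfrac\kappa2|y|^2+O(|y|^4).$$
Here $\tilde F$ is centred, Gaussian and independent of $J$.

Let $F_d,\tilde F_d$ be the Taylor polynomials of degree $d=200$. Expanding $e^{ky\cdot y'}$ in the covariance gives
$$\tilde F_d(y)=\sum_{2\le2j+\ell\le d}(y^Ty)^jT_{j\ell}[y,\dots,y].$$
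Each $T_{j\ell}$ is a Gaussian array with one output index, $\ell$ input indices and i.i.d. entries. Two entries are correlated only if they have the same $\ell$ and the same indices, and all covariances are $O(1/N)$. By the Dudley and Borell inequalities, we may assume that the derivatives of $F$ up to order $d+1$ have operator norm at most $C$ on the unit ball.

Write $a_j(t)=b_j(t)e^{\mathrm i\omega_jt}$ for all outliers, and extend the envelopes $b_j$ as constants to $t<0$. Call a label $j$ *major* if $|j|\le K$ and *minor* otherwise. Consider
$$Y=\sum_{0<|j|\le M}a_jr_j+\mathcal KF_d(Y),\qquad\mathcal K\varphi(t)=\int_{-\infty}^te^{(J-\mu)(t-t')}\Pi\varphi(t')\,dt'.\tag{B1}$$
Iteration produces a sum over rooted trees:

- each leaf carries a label $j$ and the function $a_jr_j$;
- each internal vertex is a monomial of $F_d$, either Gaussian or a *$J$-vertex* proportional to $(y^Ty)^jJy$;
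- the output of each internal vertex passes through $\mathcal K$.

There are at most $C^n$ shapes with $n$ leaves. Similarly, $e^{-\mathrm i\omega_it}l_i^T\tilde F_d(Y)$ is a sum of *$i$-trees*, whose Gaussian root carries $l_i^T$ in place of $\mathcal K$.

Each labelled tree equals $e^{\mathrm i\Omega t}\mathcal T(b)(t)$. The frequency $\Omega$ is the sum of the leaf frequencies, minus $\omega_i$ for an $i$-tree. The map $\mathcal T$ is multilinear and causal, and it commutes with time translations. Put
$$\|b\|_{t,\alpha}=\sup_{s\le t}|b(s)|+\sup_{s,s'\le t}\frac{|b(s)-b(s')|}{(\epsilon|s-s'|)^\alpha},\qquad\|b\|_t=\|b\|_{t,3/4}.$$

**Lemma B1.** *For each labelled tree with $n\ge2$ leaves there is a random variable $Z$ such that $|\mathcal T(b)(t)|\le Z\prod_{\rm leaves}\|b_j\|_{t,2/3}$ for all $b$ and $t$. For even $q$ with $nq\le500L$,*
$$(\mathbb EZ^q)^{1/q}\le C^n\epsilon^{-(n-1)/2}.$$
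*For an $i$-tree the right side may be multiplied by $\sqrt{q/N}$.*

*Proof. Step 1: fixed frequencies.* Replace each $\mathcal K$ by some $\mathcal G(z)$ with $\operatorname{Re}z=\mu-\delta\epsilon/4$, and each leaf by its unit vector. Call the result $X$. The output of each Gaussian vertex $v$ passes through a matrix $B_v$. This is a chain as in (A8), or $l_i^T$ at the root of an $i$-tree.

Expand $\mathbb E|X|^q$ by Wick's rule. A pairing joins outputs to outputs and inputs to inputs, and it splits the contraction into paths and closed loops. Put $R=nq$ and $\rho_v=\max(\|B_v\|,\|B_v\|_2/\sqrt R)$. A path is bounded by the product of its $\rho_v$. Every loop contains a pair of outputs, hence at least two matrices $B_v$. It is therefore bounded by $R$ times the product of its $\rho_v$. Thus
$$\mathbb E|X|^q\le C^{nq}\prod_v(\rho_v/\sqrt N)^q\sum_{\rm pairings}R^{\#\rm loops}.$$

The last sum is the same moment for a model in dimension $R$, with identity matrices, all leaves equal to one unit vector, and one standard Gaussian array for each $\ell$. In that model the tree is bounded by the product of the multilinear operator norms of its arrays. These norms are $O(\sqrt R)$ in every moment up to order $R$. So the sum is at most $(C\sqrt R)^{mq}$, where $m$ is the number of Gaussian vertices.

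Each Gaussian vertex thus contributes $C\rho_v\sqrt{R/N}$ to $(\mathbb E|X|^q)^{1/q}$. This is at most $C[B_v]$, and at most $C|l_i|\sqrt{nq/N}$ at the root of an $i$-tree. If there are $m'$ $J$-vertices, then $m+2m'\le n-1$. Hence (A8) gives the stated bounds for $X$.

*Step 2: localisation in time.* Take $t=0$, measure time in units of $1/\epsilon$, and continue the envelopes as constants to positive times. At each vertex whose time is integrated, insert a smooth partition of unity subordinate to the cells $(n_v-1,n_v+1)$, $n_v\in\mathbb Z$. Extract the factor $e^{-\delta(t-t')/4}$ from each kernel.

For a fixed assignment of cells, this produces a weight $\prod e^{-\delta(n_{v'}-n_v)/4}$ over the edges from $v$ to its parent $v'$. By causality only assignments with $n_v\le n_{v'}+2$ contribute, so the weights sum to at most $C^n$.

At each vertex there remains a scalar function $\psi_v$ supported in one cell. It is the product of the cutoff, bounded exponentials and the envelopes of the adjacent leaves. Its $H^{3/5}$ norm is at most $C$ times its $C^{2/3}$ norm.

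After a Fourier transform the remaining factor is $\int X(k)\prod_v\hat\psi_v(k_v)\,dk$. Here $X(k)$ is as in Step 1 and does not depend on the cells or the envelopes. By Cauchy–Schwarz we may take
$$Z=C^n\Big(\int|X(k)|^2\prod_v(1+|k_v|)^{-6/5}dk\Big)^{1/2}.$$
Minkowski's inequality completes the proof. ∎

The proof has three further consequences.

**(α)** By translation invariance and interpolation, envelopes bounded in $\|\cdot\|_t$ give an output $\mathcal T(b)$ that is Hölder of order $1/12$ on the time scale $1/\epsilon$. Its Hölder constant obeys the same bound, up to a factor $C^n$.

**(β)** For $n=3$, the exponential weights allow envelopes that grow linearly in $\epsilon(t-s)$, at the cost of a constant.

**(γ)** One extra marked leaf may carry any bounded vector function $e$, at the cost of a factor $N^2\sup|e|$. To see this, expand $e$ in the standard basis. At the adjacent vertex use only $\psi_v\in L^2$ and the decay in $|z_a|$ in (A8), which costs $\epsilon^{-1/2}$. A chain acting directly on the marked leaf is absorbed into that leaf, which costs at most $\sqrt N$.

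We now sum the variables $Z$ over trees with $n$ leaves. Give each minor leaf the weight $1/M$, except that the label $i$ keeps weight 1 in an $i$-tree. Call the sums $Z_n$ and $Z_{n,i}$. Apply Markov's inequality with $q=2$ for $Z_n$, and with the least positive even $q\ge n^{-1}\log(1+i)$ for $Z_{n,i}$. Outside probability $1/K$,
$$Z_n\le C_K^n\epsilon^{-(n-1)/2},\qquad Z_{n,i}\le C_K^n\epsilon^{-(n-1)/2}\sqrt{\log(1+i)/N}\tag{B2}$$
for all $n\le(d+2)L$ and $i\le M$, and likewise for marked trees.

For the $i$-trees with three leaves labelled $i,j,-j$, where $j\le K$, take $q$ of order $\log\max(i,K)$. Outside probability $C/K$, all of them satisfy
$$Z\le C\epsilon^{-1}\sqrt{\log\max(i,K)/N},\tag{B3}$$
with $C$ independent of $K$. The events imposed so far define $\Omega_{N,K}$.

### B.2. Control of the trajectory

From now on $Y$ denotes the sum of the trees with at most $\lfloor L\rfloor$ leaves. Put $\beta=10^{-3}$. Define $\mathcal U$ by
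$$0<A<A_*,\qquad|a_j|<N^{-2\beta}A\ \ (K<j\le M),\qquad|y-Y|<N^{-30}A,$$
where $Y$ is computed from constant envelopes.

Property (b) of Theorem 2 is immediate. For (c), take $l_1^Tv\ne0$. At a large enough time, $e^{(J-\mu)t}v$ lies within relative distance $N^{-40}$ of the span of $r_{\pm1}$. As $\eta\to0$, both the flow up to that time and $Y$ become linear, which gives (c).

Let $x(0)\in\mathcal U$. We show that the following bounds hold up to $t_*$:
$$A^2\le2A_*^2,\quad\|b_j\|_t\le3A(t)\ \ (j\le K),\quad\|b_j\|_t\le N^{-\beta}A(t)\ \ (j>K),\quad|y-Y|\le N^{-20}A.\tag{B4}$$
They hold strictly at $t=0$. By continuity, it suffices to assume them on an interval and improve them there.

Under (B4) and (B2), the trees and the $i$-trees with $n$ leaves total at most, respectively,
$$(C_KL^{-1/4})^{n-1}A\qquad\text{and}\qquad C_K^nL^{(3-n)/4}\sqrt{\log(1+i)}\;hA.\tag{B5}$$

*The remainder.* By (B5), $Y$ solves (B1) up to an error at most $N^{-50}A$. Put $e=y-Y$ for $t\ge0$ and $e=0$ before, and let $\mathcal Le=\mathcal K[DF_d(Y)e]$. Duhamel's formula, (A8) and Taylor's theorem give
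$$\sup|(1-\mathcal L)e|\le C_KN^2\big(|e(0)|+\sup|e|^2+N^{-40}A(t)\big),$$
with suprema over times up to $t$.

Let $\mathcal R$ be the part of the formal series $\sum_m\mathcal L^m$ of degree at most $L$ in the envelopes. Then $\mathcal R(1-\mathcal L)=1-\mathcal E$, where $\mathcal E$ consists of marked trees of degrees between $L$ and $(d+1)L$. By (γ) and (B2), $\|\mathcal R\|\le N^3$ and $\|\mathcal E\|\le1/2$ in the supremum norm. Hence $|e|\le N^{-24}A$, which improves the last bound in (B4).

*The major envelopes.* Together with (B5), this gives the first formula in (4). Lemma A3(iii) then gives $|y|^2=(1+o(1))A^2$. Projecting the equation of motion, we get
$$\dot b_i=(\gamma+\theta+h\xi_i)b_i+\Phi_i,\qquad\Phi_i=\theta(\lambda_i-1)b_i+e^{-\mathrm i\omega_it}l_i^T\tilde F(y).\tag{B6}$$
Since $|\lambda_i-1|\le C\sqrt\epsilon$, the first term of $\Phi_i$ is $O(N^{-0.7}A)$.

For $i\le K$, (B5) gives $|\Phi_i|\le C_KL^{1/4}hA=o(\gamma A)$. We may also assume $|\xi_i|\le L^{1/4}$ for $i\le K$. This proves the rest of (4), with $|\dot b_i|\le C_K\gamma A$. In particular $A\le(1+o(1))A_*$, and $A(s)\le(1+o(1))A(t)$ for $s\le t$. The first two bounds in (B4) are improved.

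*Averaging.* The $i$-trees with two or more minor leaves total at most $L^2N^{2\delta-2\beta}hA$. Split the others according to whether their frequency vanishes identically:
$$\Phi_i=\Phi_i^{\rm res}+\Phi_i^{\rm osc}+O(N^{-3\beta/2}hA).$$
By (A2), every frequency in $\Phi_i^{\rm osc}$ satisfies $|\Omega|\ge N^{-3/10}$. By (α), integration in time gains a factor $(\epsilon/|\Omega|)^{1/12}$. So for $0\le t'-t\le1/\epsilon$ and any weight with $|\chi|+|\dot\chi|/\epsilon\le C_K$,
$$|\Phi_i^{\rm osc}|\le\epsilon A,\qquad\Big|\int_t^{t'}\chi\,\Phi_i^{\rm osc}\Big|\le N^{-1/70}A(t).\tag{B7}$$

In a resonant tree, one leaf has the label $i$ and the others form conjugate major pairs. The trees with $n\ge5$ gain a factor $C_KL^{-1/2}$ in (B5). In those with $n=3$, (β) lets us freeze the major envelopes at their current values, again with a relative error $C_KL^{-1/2}$. Let $c_{ij}$ be the resulting cubic coefficients. Using (B3), we obtain
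$$\Phi_i^{\rm res}=b_i\sum_{j=1}^Kc_{ij}|b_j|^2+o(hA),\qquad\sum_j|c_{ij}||b_j|^2\le Ch\sqrt{\log K}\qquad(i\le K),\tag{B8}$$
$$|\Phi_i^{\rm res}|\le Ch\sqrt{\log i}\;\|b_i\|_t\qquad(i>K).\tag{B9}$$

In the equation for $p$, the common term $\gamma+\theta$ cancels. Summing (B7) over $O(L)$ intervals, we obtain (5) with
$$g^N_{ij}=4\kappa^{-1}\epsilon\sqrt N\operatorname{Re}c_{ij}.\tag{B10}$$

*The minor envelopes.* For $i>K$ put $z_i=b_i/A$. By (B6)–(B8),
$$\dot z_i=\Big(h\xi_i-h\sum_jp_j\xi_j+O(h\sqrt{\log K})+\psi\Big)z_i+\frac{\Phi_i}A,\qquad\int_t^{t'}\psi=o\big(1+h(t'-t)\big).$$
Before $t_*$ we have $\xi_i-\sum_jp_j\xi_j\le\xi_i/2\le-\frac16\log i$. For large $K$, the damping rate is therefore at least $\frac17h\log i$. Duhamel's formula, (B7) and (B9) give
$$|z_i|\le C(\log K)^{-1/2}N^{-\beta}.$$

By (B6), $|\dot b_i-\Phi_i^{\rm osc}|\le C\epsilon(\log K)^{-1/2}N^{-\beta}A$. By interpolation in (B7), the integral of $\Phi_i^{\rm osc}$ over a time $\Delta t\le1/\epsilon$ is at most $CN^{-1/280}(\epsilon\Delta t)^{3/4}A$. Hence $\|b_i\|_t\le C(\log K)^{-1/2}N^{-\beta}A$, with $C$ independent of $K$. This improves the third bound in (B4) and proves (a).

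### B.3. The law of the couplings

The quadratic part of $\tilde F$ is $\frac12Q(y,y)$, where
$$Q(y,y')=T[y,y']+T[y',y]+(y^Ty')T_0.$$
The array $T$ and the vector $T_0$ are independent, with entries of variance $\kappa/2N$ and $\kappa/N$ respectively.

By Step 1 of Lemma B1, a single cubic vertex contributes $O(\sqrt\epsilon)$ in mean square to (B10). Omit it, and write $\mathcal G_\Omega=\mathcal G(\mu+\mathrm i\Omega)$. For $j\ne i$,
$$c_{ij}=l_i^T\big[Q(r_i,\mathcal G_0Q(r_j,\bar r_j))+Q(r_j,\mathcal G_{\omega_i-\omega_j}Q(r_i,\bar r_j))+Q(\bar r_j,\mathcal G_{\omega_i+\omega_j}Q(r_i,r_j))\big],$$
$$c_{ii}=l_i^T\big[Q(r_i,\mathcal G_0Q(r_i,\bar r_i))+\tfrac12Q(\bar r_i,\mathcal G_{2\omega_i}Q(r_i,r_i))\big].$$

In each $Q(r_j,\bar r_j)$, separate the common vector $T_0$. By Lemma A3, $\|\mathcal G_\Omega\|=o(\|\mathcal G_\Omega\|_2)$. So each inner vector $\mathcal G_\Omega(\cdots)$ has squared norm $(1+o(1))\kappa/2\epsilon$ in probability, or twice this for $Q(r_i,r_i)$. The $K+1$ inner vectors involving $\mathcal G_0$ are asymptotically orthogonal.

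Let $E$ be the span of the major eigenvectors. The projections of the inner vectors on $E$ have norm $o(\epsilon^{-1/2})$ and can be discarded. The restriction of $Q$ to $E\times E^\perp$ is independent of the inner vectors. Conditionally on those vectors, all the terms above are therefore jointly Gaussian.

By Lemma A3(iii), the terms are asymptotically independent and circular. Each has mean square $\kappa^2/(4N\epsilon^2)$, so it contributes variance 2 to (B10). The exception is the last term of $c_{ii}$, which contributes 1. The term with $T_0$ is common to row $i$ and gives $g_i'$. The others give variance 6 off the diagonal and 3 on it. With Lemma A2, this completes the proof of Theorem 2. ∎

## Appendix C. Positive entropy

### C.1. A robust horseshoe

**Lemma C1.** *For some $k$ there is a non-empty open set $\mathcal O$ of $k\times k$ matrices $B$ with the following property. The replicator equation with $\phi=Bp$ has, in the open simplex, a hyperbolic periodic orbit with one unstable multiplier and a transverse homoclinic orbit.*

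*Proof.* The property is open. Replicator and Lotka–Volterra equations are orbitally equivalent [19], so one Lotka–Volterra example suffices.

Pireddu and Zanolin [20] proved that the planar Volterra predator–prey system, with suitable periodic piecewise constant growth rates, has a period map with positive entropy on a compact invariant set. By Katok's theorem [21], this map has a transverse homoclinic point. Such a point persists under $L^1$-small changes of the growth rates. It remains to generate these rates autonomously.

Take a Lotka–Volterra system with a hyperbolic attracting cycle $u(t)$, as produced by a Hopf bifurcation [19], and rescale it to the required period. For a monomial $m(u)$, adjoin a species
$$\dot z=z\Big(\frac d{dt}\log m(u)+\eta(1-z)\Big).$$
This is of Lotka–Volterra form. A similar use of monomials appears in [22]. The ratio $w=m(u)/z$ solves $\dot w=\eta(m(u)-w)$. So the extended cycle is hyperbolic and attracting, and on it $z$ tends to a constant multiple of $m(u)$ as $\eta\to0$.

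By the Stone–Weierstrass theorem, affine functions of finitely many such species approximate the required growth rates. Let them drive the predator–prey pair. The added directions are contracting, so the homoclinic orbit is transverse in the whole system. ∎

### C.2. Proof of the entropy bound in Theorem 1

*Choice of a face.* Divide the modes of (3) into consecutive blocks of size $k$. The spread of the $\xi_i$ within a block tends to zero along the sequence. The couplings in different blocks are independent, identically distributed and of full support. Adding a constant to all payoffs does not change the dynamics. Hence, almost surely, some block $I$ carries a system from $\mathcal O$.

Take $K$ so large that, with probability close to one, $I\subset\{1,\dots,K\}$ and $\min_I\xi_i>\xi_K/2+1$. By Skorokhod's representation, we may treat the coefficients as a deterministic convergent sequence. We start trajectories in the family of Theorem 2(b), with $A=A_*/2$. While $p$ stays near the face $I$, the time $t_*$ is not reached. By (4), (5) and Gronwall's inequality, $p$ is then within $o(1)$ of a solution of (3) on every bounded interval of slow time.

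The Birkhoff–Smale theorem [12] provides the following objects inside the face:

- a cube $\mathcal B\cong[-1,1]\times[-1,1]^{k-2}$, which is a thin flow box around a cross-section;
- two disjoint slabs $\mathcal B_0,\mathcal B_1$, cut out by intervals of the first coordinate;
- a continuous positive time $\tau$ of return from the slabs to the cross-section.

The return map sends each slab into $\mathbb R\times(-1,1)^{k-2}$, and sends its two ends strictly beyond opposite ends of $\mathcal B$. Let $\mathcal C$ be a compact subset of the open face containing $\mathcal B$ and these orbit segments.

*The other modes.* For $j\le K$ with $j\notin I$, choose numbers $n_{ji}$ with $\sum_{i\in I}n_{ji}=1$ such that $\phi_j-\sum_{i\in I}n_{ji}\phi_i$ equals a constant $\nu_j$ on the face. Almost surely this linear system is solvable and $\nu_j\ne0$. Put $\zeta_j=a_j\prod_{i\in I}|a_i|^{-n_{ji}}$. Its modulus is a function of $p$, and along (3)
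$$\frac d{ds}\log|\zeta_j|^2=\nu_j+O\Big(\sum_{j'\notin I}p_{j'}\Big).\tag{C1}$$
Let $\zeta$ be the vector of those $\zeta_j$ with $\nu_j>0$.

Fix small constants $0<\eta\ll\eta_0$ and an arbitrary horizon $S$. Parametrise initial data by $(q,\zeta(0))\in[-1,1]\times\{|\zeta|\le2\eta\}$. The amplitudes in $I$ are positive, with normalised intensities at the point $(q,0)\in\mathcal B$. The modes with $\nu_j<0$ start at zero. Define
$$s_1=\inf\{s:\ |\zeta|>\eta\ \text{ or }\operatorname{dist}(p,\mathcal C)>\eta_0\ \text{ or }s>S\},$$
$$s_2=\inf\{s:\ |\zeta|\ge3\eta\ \text{ or }\operatorname{dist}(p,\mathcal C)\ge2\eta_0\ \text{ or }s\ge S+1\}.$$
As functions of the initial data, $s_1$ is upper semicontinuous, $s_2$ is lower semicontinuous, and $s_1<s_2$. So there is a continuous function $\bar s$ between them.

For large $N$, independently of $S$, (C1) has two consequences up to time $s_2$. The modes with $\nu_j<0$ remain $o(1)$. Also, once $|\zeta|\ge\eta$, it stays above $\eta/2$.

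For each $q$, the map $\zeta(0)\mapsto\zeta(\bar s)$ is therefore homotopic to the identity without zeros on the boundary sphere. It has degree one. By the Leray–Schauder continuation theorem [23], its zero set contains a continuum joining $q=-1$ to $q=1$. If no $\nu_j$ is positive, take the segment itself.

On this continuum $|\zeta|<\eta$ up to time $\bar s$. Hence the intensities in $I$ follow the dynamics of the face, with error $O(\eta^2)+o(1)$ per unit time, until they leave the $\eta_0$-neighbourhood of $\mathcal C$ or the time $S$ is reached.

*Counting itineraries.* We now use the crossing argument of [24]. A continuum crossing $\mathcal B$ contains a subcontinuum crossing each slab. Follow it for the time $\tau$, evaluated at the current normalised intensities. The crossing conditions are strict, so for small $\eta$ and large $N$ it crosses $\mathcal B$ again. By induction, all $2^n$ itineraries of length $n=\lfloor S/\max\tau\rfloor$ are realised by trajectories of (1).

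At each return, a trajectory is within $O(\eta^2)+o(1)$ of the cross-section, which the flow (3) crosses transversally. So two trajectories whose intensities stay sufficiently close have close return times, and they visit the same slabs. Different itineraries are therefore separated in $p$ by a distance independent of $S$. They are also separated in $x$, since $p$ is a uniformly continuous function of $x$ on bounded subsets of $\{A\ge A_*/4\}$.

Letting $S\to\infty$ at fixed $N$ gives
$$H_{\rm top}\ge\frac{2h\log2}{\max\tau}.$$
Here $\max\tau$ is finite and depends only on the limiting coefficients. Since $h\sim(2NL)^{-1/2}$ and $K$ may be taken arbitrarily large, Theorem 1 follows. ∎

## References

[1] Fyodorov Y V 2004 *Phys. Rev. Lett.* **92** 240601

[2] Grela J and Khoruzhenko B A 2021 Glass-like transition described by toppling of stability hierarchy, arXiv:2106.01245

[3] May R M 1972 *Nature* **238** 413

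[4] Fyodorov Y V and Khoruzhenko B A 2016 *Proc. Natl Acad. Sci. USA* **113** 6827

[5] Ben Arous G, Fyodorov Y V and Khoruzhenko B A 2021 *Proc. Natl Acad. Sci. USA* **118** e2023719118

[6] Lacroix-A-Chez-Toine B, Le Doussal P and Ros V 2026 Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324

[7] Sompolinsky H, Crisanti A and Sommers H-J 1988 *Phys. Rev. Lett.* **61** 259

[8] Wainrib G and Touboul J 2013 *Phys. Rev. Lett.* **110** 118101

[9] Doyon B, Cessac B, Quoy M and Samuelides M 1993 *Int. J. Bifurcation Chaos* **3** 279

[10] Albers D J and Sprott J C 2006 *Physica D* **223** 194

[11] Wainrib G and García del Molino L C 2013 Optimal system size for complex dynamics in random neural networks near criticality, arXiv:1301.3779

[12] Guckenheimer J and Holmes P 1983 *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields* (Springer)

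[13] Deng Y and Hani Z 2023 *Invent. Math.* **233** 543

[14] Edelman A, Kostlan E and Shub M 1994 *J. Amer. Math. Soc.* **7** 247

[15] Cipolloni G, Erdős L, Schröder D and Xu Y 2022 *J. Math. Phys.* **63** 103303

[16] Lehmann N and Sommers H-J 1991 *Phys. Rev. Lett.* **67** 941; Edelman A 1997 *J. Multivariate Anal.* **60** 203

[17] Akemann G, Kieburg M and Phillips M J 2010 *J. Phys. A* **43** 375207; Serebryakov A and Simm N 2023 Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials, arXiv:2310.20686

[18] Chalker J T and Mehlig B 1998 *Phys. Rev. Lett.* **81** 3367; Bourgade P and Dubach G 2020 *Probab. Theory Relat. Fields* **177** 397

[19] Hofbauer J 1981 *Nonlinear Anal.* **5** 1003

[20] Pireddu M and Zanolin F 2008 Chaotic dynamics in the Volterra predator-prey model via linked twist maps, arXiv:0805.4367

[21] Katok A 1980 *Publ. Math. IHÉS* **51** 137

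[22] Kozlov V and Vakulenko S 2013 *Nonlinearity* **26** 2299

[23] Leray J and Schauder J 1934 *Ann. Sci. École Norm. Sup.* **51** 45

[24] Kennedy J and Yorke J A 2001 *Trans. Amer. Math. Soc.* **353** 2513
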